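# What discarded particles can hide: The complexity of measuring the accuracy of a particle filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters are a standard way to sample from posterior distributions over sequences. The auxiliary inference divergence estimator (AIDE) bounds their error using meta-inference, which is inference over the random choices that an algorithm does not report. A particle filter reports the entire history of the particle it selects, so it hides only the particles it discards. This paper shows that the discarded particles can hide an arbitrary computation. With the prior, proposal and posterior held fixed, changing only the intermediate targets makes a filter with $O(n^3)$ particles imitate any given sampler of $n$-bit strings, to any fixed accuracy. As a result, testing whether a $P$-particle filter is accurate takes $2^{\Omega(P^{1/3})}$ weight evaluations and is hard for non-interactive statistical zero knowledge, even given exact posterior samples. For each fixed $P$, we give a new meta-inference algorithm that performs this test in polynomial time on every model. Approximating the symmetrized KL divergence itself is NP-hard with two particles.

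## 1 Introduction

Particle filters are used in tracking, statistics, probabilistic programming and language model decoding. Their users need to know how far the distribution of a sampled trajectory is from the posterior. Cusumano-Towner and Mansinghka [1] introduced AIDE for this purpose. In expectation, AIDE bounds the symmetrized KL divergence between an algorithm and a gold standard from above, and the slack is the error of a meta-inference algorithm. They found that conditional sequential Monte Carlo (SMC) works well as meta-inference for particle filters, and they asked what makes an algorithm amenable to efficient meta-inference.

The particle filter looks like the most favorable case. With one particle its output density is explicit, and with infinitely many it is the posterior. In between, every random choice made along the selected trajectory is part of the output. The other particles pass no state to that trajectory and only compete with it for offspring. One might therefore expect that an accurate filter can always be certified with a polynomial amount of extra work.

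This paper shows that it cannot. A lineage that will be discarded can draw a secret seed, and then use its own weights to set the population size of the lineage that will be selected. The selected lineage records its population size, because rare moves occur only in large populations. This channel suffices to imitate any sampler (Theorem 1), which gives lower bounds for every meta-inference algorithm and every other diagnostic (Theorem 2).

The construction needs the number of particles to grow. For a fixed number, we introduce *renewal meta-inference*, which certifies accurate filters in polynomial time with no mixing assumption and no bound on the weights (Theorem 3). This guarantee cannot be extended to the value of the symmetrized divergence of an inaccurate filter (Theorem 4). Note that the lower bounds concern worst-case models, and that the polynomial in Theorem 3 has low degree only for very small $P$. The paper is theoretical and reports no experiments.

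## 2 Background

All state spaces are finite and all logarithms are natural. A *filtering problem* consists of proposal kernels $k_t(x_t;x_{1:t-1})$ and weight functions $w_t(x_{1:t})>0$ for $t=1,\dots,T$. For a path $x=x_{1:T}$, put

$$k(x)=\prod_t k_t(x_t;x_{1:t-1}),\qquad p(x,y)=k(x)\prod_t w_t(x_{1:t}),\qquad \pi(x)=\frac{p(x,y)}{p(y)},$$

where $p(y)=\sum_x p(x,y)$. We consider only paths with $k(x)>0$. This is a hidden Markov model with prior $k$ and posterior $\pi$: the hidden state is the prefix $x_{1:t}$, and $w_t$ is proportional to the likelihood of the $t$-th observation.

The *particle filter* [2] starts with $P$ independent draws from $k_1$. Particle $i$ of generation $t$ carries a path, a weight $w_t^i$ and a normalized weight $W_t^i$. Each particle of generation $t+1$ independently chooses a parent according to $W_t$ and extends the parent's path using $k_{t+1}$. The output is the path of a particle $I_T\sim W_T$, whose ancestor in generation $t$ has index $I_t$. We write $q$ for the output distribution, $\widehat{p(y)}=\prod_t \frac1P\sum_i w_t^i$ for the marginal likelihood estimate, $\mathrm{TV}$ for total variation distance, and

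$$J=D_{\rm KL}(q\|\pi)+D_{\rm KL}(\pi\|q).$$

Following [1], a *generative inference model* is a distribution $q(v,x)$ on traces and outputs whose marginal is $q(x)$. A *meta-inference algorithm* samples from some $r(v;x)$, positive wherever $q(v,x)$ is, and evaluates $\xi(v,x)=Zq(v,x)/r(v;x)$ for some constant $Z>0$. With the exact posterior as gold standard, one run of AIDE draws $x\sim\pi$ and $v\sim r(\cdot\,;x)$, independently draws $(v',x')\sim q(v,x)$, and returns

$$\hat D=\log\frac{\xi(v',x')\,p(x,y)}{\xi(v,x)\,p(x',y)}.$$

The *bias* $\mathbb E\hat D-J$ is nonnegative [1, Theorem 1]. Averaging $\xi$ over $M$ meta-inference runs is the special case in which a trace is an $M$-tuple with the recorded trace in a random position.

The canonical choice of $r$ is *conditional SMC* [1, 3], denoted $r_0$. It draws the indices $I_t$ uniformly, pins those particles to the path $x$, and generates all others as the filter would. For the filter's full trace $u$, it has $Z=1$ and

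$$\xi_0(u,x)=\frac{p(x,y)}{\widehat{p(y)}}=k(x)\prod_t PW_t^{I_t},\qquad\text{so}\qquad \frac{q(x)}{\pi(x)}=\mathbb E_{u\sim r_0(\cdot\,;x)}\left[\frac{p(y)}{\widehat{p(y)}}\right].\tag{1}$$

## 3 Bounding the cost of meta-inference for particle filters

This section defines the computational tasks, shows that a particle filter can imitate any sampler, and then treats filters with a fixed number of particles.

### 3.1 Meta-inference schemes and accuracy tests

The algorithms below may sample and evaluate the proposals, evaluate the weights, and draw exact posterior samples.

**Definition 1 (Meta-inference scheme).** A *scheme* is an algorithm that, for every filtering problem and every $P$, implements a generative inference model for the particle filter and a meta-inference algorithm for that model. Its *cost* is the largest number of weight evaluations that it uses in one run of AIDE.

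A scheme may use any representation of traces and any constant $Z$.

**Definition 2 (Accuracy test).** An *accuracy test* takes a filtering problem and $P$. With probability at least $2/3$, it accepts if $\mathrm{TV}(q,\pi)\le 0.1$ and rejects if $\mathrm{TV}(q,\pi)\ge 0.9$.

### 3.2 Imitating an arbitrary sampler

Let $F:\{0,1\}^m\to\{0,1\}^n$ be any function, viewed as a sampler with a uniform seed $\omega$. Fix integers $L\ge2$ and $K\ge\max(L+2n,6)$, and set

$$T=L+2n,\qquad P=K^3,\qquad \rho=K^{-2},\qquad \eta=\lceil\log L\rceil/L.$$

Each string $z\in\{0,1\}^n$ defines a *schedule*

$$\theta_t(z)=\begin{cases}1&\text{if } t+1=L+2i-1+z_i\text{ for some }i\in\{1,\dots,n\},\\ K^2&\text{if } t=T,\\ K^{-2}&\text{otherwise.}\end{cases}$$

A particle is a *carrier*, a *controller*, or *dead*. Every path begins as a carrier, and carriers move as follows.

| Step $t$ | Last symbol | Move | Probability | Weight |
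|---|---|---|---|---|
| $1,\dots,L$ | any | write `wait` | $1-\eta/P$ | $1/(1-\eta/P)$ |
| $1,\dots,L$ | any | become a controller and write a uniform seed $\omega$ | $\eta/P$ | $P/\theta_t(F(\omega))$ |
| $L+2i-1$ | any | write $0$ | $\rho$ | $1/\rho$ |
| $L+2i-1$ | any | write $*$ | $1-\rho$ | $1/(1-\rho)$ |
| $L+2i$ | $0$ | write `wait` | $1$ | $1$ |
| $L+2i$ | $*$ | write $1$ | $\rho$ | $1/\rho$ |
| $L+2i$ | $*$ | die | $1-\rho$ | $K^{-11}$ |

At all later steps, controllers and dead particles write blanks. A dead particle then has weight $1$, and a controller has weight $\theta_{t-1}(F(\omega))/\theta_t(F(\omega))$.

Exactly $2^n$ paths are still carriers at time $T$. For $z\in\{0,1\}^n$, let $x^z$ be the one whose $i$-th pair of symbols after step $L$ is $(0,\texttt{wait})$ if $z_i=0$ and $(*,1)$ if $z_i=1$.

**Theorem 1.** *There is an absolute constant $c$ such that the following hold with $\varepsilon=c\,(\log L/L+T/K)$.*

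1. *The prior $k$ and the joint density $p(x,y)$ do not depend on $F$. The posterior is within $\varepsilon$ in total variation of the uniform distribution on the paths $x^z$, and $\pi(x^z)\le2^{-n}$ for every $z$.*
2. *The output distribution of the $P$-particle filter is within $\varepsilon$ in total variation of the distribution of $x^{F(\omega)}$ for uniform $\omega$.*
3. *If $F$ is a bijection, then $J=O(\varepsilon\,(n+\log L)\log K)$.*

The proof is in Appendix A. In outline, the first $L$ steps elect a single controller: once one is born, it leaves too few carriers to produce another. Its weights then hold the ratio of carrier weight to controller weight near $\theta_t$. When $\theta_t=1$, the carriers have order $K^3$ children, and order $K$ of these make the rare move. When $\theta_t=K^{-2}$, they have order $K$ children, and with probability $1-O(1/K)$ none makes it. The controller thus dictates each bit. It is discarded at the last step, so its seed does not appear in the output.

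**Theorem 2.** *The following hold even for algorithms that are given the posterior and $p(y)$ explicitly.*

1. *For all large $n$ there are $P=O(n^7)$ and $T=O(n^{7/6})$ such that, for every scheme of cost at most $2^{n/5}$, some filtering problem has $J=o(1)$ and $\mathbb E\hat D\ge n/4$.*
2. *For infinitely many $P$, every accuracy test needs $2^{\Omega(P^{1/3})}$ weight evaluations on problems with $T\le P^{1/3}$.*
3. *If the problem is given by circuits and $P$ is given in unary, accuracy testing is NISZK-hard. It therefore has no randomized polynomial-time algorithm unless $\mathrm{SZK}=\mathrm{BPP}$.*

The proof is in Appendix B. SZK and NISZK are the classes of promise problems with interactive and non-interactive statistical zero-knowledge proofs. In part 1 the filter is nearly exact and runs in polynomial time, yet no scheme of polynomial cost lets AIDE report this.

### 3.3 Renewal meta-inference

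Call a time $1\le t<T$ a *cut* if all particles of generation $t+1$ choose the same parent. Times $0$ and $T$ are also cuts. The part of a run between consecutive cuts is an *excursion*. At a cut, the filter forgets everything except a prefix of its eventual output. We can therefore infer excursions separately and sum over all ways of joining them.

A *conditional excursion from $s$*, given $x$, is a run of conditional SMC in which all particles of generation $s+1$ extend $x_{1:s}$. It ends at the first $t>s$ at which the $P-1$ unpinned particles of generation $t+1$ all choose parent $I_t$, or at $T$ if there is no such time. Denote its distribution by $r^{(s)}(e;x)$ and its end time by $t(e)$, and put

$$\beta(e)=\prod_{j=s+1}^{t(e)}PW_j^{I_j}.$$

> **Algorithm 1: Renewal meta-inference with parameter $M$**
>
> *Meta-inference sampler, given $x$.* For $0\le s<T$ and $1\le i\le M$, independently draw $e_{s,i}\sim r^{(s)}(\cdot\,;x)$. Return the array $v=(e_{s,i})$.
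>
> *Generative inference model.* Run the filter to obtain $x$, and split the run into excursions. Put each excursion in a uniformly random position of the row indexed by its start time. Fill the rest of the array as above, and return $(v,x)$.
>
> *Evaluation.* Set $H_T=1$. For $s=T-1,\dots,0$, set $H_s=\frac1M\sum_{i}\beta(e_{s,i})H_{t(e_{s,i})}$. Return $\xi(v,x)=k(x)H_0$.

**Theorem 3.** *Algorithm 1 is a scheme with $Z=1$ and cost $O(MPT^2)$. Let $0<\delta<1$, $\ell=\lceil P^{P-1}\log(4T/\delta)\rceil$ and $M\ge 8T^3P^{\ell}/\delta^3$. Then, for every filtering problem:*

1. $\frac12\sum_x\mathbb E_{v\sim r(\cdot\,;x)}\,|\xi(v,x)-q(x)|\le\delta$.
2. $\mathbb E_{x\sim q}\,D_{\rm KL}\big(q(v|x)\,\|\,r(v;x)\big)\le\delta\,\big(2+T\log P+\log(1/\delta)\big)$.
3. $\mathrm{TV}(q,\pi)\le\mathbb E\,(1-e^{-\hat D})_+\le2\,\mathrm{TV}(q,\pi)+2\delta$.

The proof is in Appendix C. For fixed $P$, the required $M$ is polynomial in $T/\delta$. The statistic in part 3 lies in $[0,1]$, so with $\delta=0.1$ a constant number of AIDE runs gives an accuracy test.

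Part 2 bounds the part of AIDE's bias that arises on the filter's own outputs. Conditional SMC needs exponentially many runs to achieve this, even on a model with independent, identically distributed steps and a nonconstant weight function. There, for fixed $P\ge2$, Equation (1) factorizes over time, so one run has error $c'T$ for some $c'>0$. An average of $M$ values of $\xi_0$ is at least $1/M$ times the recorded value, so its error is at least $c'T-\log M$.

### 3.4 The symmetrized divergence with two particles

The remaining part of AIDE's bias arises on gold-standard samples. If the filter is inaccurate, it may produce these samples with exponentially small probability, and that probability is hard to approximate.

**Theorem 4.** *Let $P=2$, and consider filtering problems given by circuits, with weights in $\{1,48\}$ and an explicitly given posterior. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $J$ to within $T/30$, and no polynomial-time scheme has bias at most $T/1000$ on all such problems.*

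The proof is in Appendix D. By (1), conditional SMC has bias at most $T\log48$ on these problems. Under the same assumption, its worst-case bias is therefore optimal among polynomial-time schemes, up to a constant factor.

## 4 Related Work

AIDE [1] extends the bidirectional bounds of Grosse, Ancha and Roy [4]. Domke [5] and Zhao et al. [6] use related bounds for simulated data sets and for language models. Lew, Cusumano-Towner and Mansinghka [7] make meta-inference recursive, and express its error in terms of the divergences at each level. To our knowledge, no earlier work gives a lower bound that covers all meta-inference algorithms for the particle filter, or a polynomial guarantee that covers all models.

A separate literature bounds the error of SMC from properties of the model. Huggins and Roy [8] bound divergences of the output distribution. Golowich et al. [9] give guarantees in terms of the quality of the intermediate targets, along with lower bounds on the number of particles. Those results concern the cost of being accurate, whereas ours concern the cost of finding out whether a given filter is accurate.

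The closest hardness result is due to Bhatnagar, Bogdanov and Mossel [10], who show that diagnosing the convergence of a Markov chain is SZK-hard. We follow them in reducing from a statistical distance problem. In their reduction, the transition kernel runs the hard sampler and forgets the seed. That route is closed here, because the proposal has an explicit density and the output contains the whole selected path. Theorem 1 shows that resampling alone does the hiding. The use of a single controller recalls computation by population protocols with a leader [11], although agents in those protocols read each other's states and particles do not.

Algorithm 1 combines conditional SMC [3] with two known ideas. One is splitting a simulation at regeneration times [12]. The other is summing over exponentially many combinations of independent samples [13, 14]. Coalescence of particle genealogies has previously been used to reduce storage [15].

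## 5 Discussion

A particle filter can be as hard to measure as an arbitrary sampling circuit, although it reports every choice made by its selected particle. Two questions about this conclusion deserve comment.

*Does this conflict with the experiments in which AIDE works well for SMC?* It does not. Conditional SMC gives a small bound when the marginal likelihood estimate is well concentrated, in both ordinary and conditional runs. Theorem 2 shows that a filter can be accurate without this, and that no efficient replacement for conditional SMC recognizes all such cases.

*Why should more particles make a filter harder to measure?* For a fixed model, enough particles make measurement easy. In the worst case over models, more particles let a discarded lineage survive longer and send more information. In answer to the question in [1], what matters for the particle filter is how long its hidden state can persist. With few particles, cuts erase that state regularly, whatever the model.

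Several gaps remain. The degree of the polynomial in Theorem 3 grows like $P^{P-1}\log P$, which is far from the lower bound in Theorem 2. The weights in Theorem 1 range from $K^{-11}$ to $K^5$, and we have not proved a version with a constant range. The hard models have exponentially many states, as autoregressive models do. All of the results assume multinomial resampling at every step.

## References

[1] M. F. Cusumano-Towner and V. K. Mansinghka. AIDE: An algorithm for measuring the accuracy of probabilistic inference algorithms. *NIPS*, 2017. arXiv:1705.07224.

[2] N. J. Gordon, D. J. Salmond and A. F. M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F*, 1993.

[3] C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.

[4] R. B. Grosse, S. Ancha and D. M. Roy. Measuring the reliability of MCMC inference with bidirectional Monte Carlo. arXiv:1606.02275.

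[5] J. Domke. An easy to interpret diagnostic for approximate inference: Symmetric divergence over simulations. arXiv:2103.01030.

[6] S. Zhao, R. Brekelmans, A. Makhzani and R. Grosse. Probabilistic inference in language models via twisted sequential Monte Carlo. *ICML*, 2024.

[7] A. K. Lew, M. Cusumano-Towner and V. K. Mansinghka. Recursive Monte Carlo and variational inference with auxiliary variables. *UAI*, 2022. arXiv:2203.02836.

[8] J. H. Huggins and D. M. Roy. Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. arXiv:1503.00966.

[9] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.

[10] N. Bhatnagar, A. Bogdanov and E. Mossel. The computational complexity of estimating convergence time. arXiv:1007.0089.

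[11] D. Angluin, J. Aspnes and D. Eisenstat. Fast computation by population protocols with a leader. *Distributed Computing*, 2008.

[12] P. Mykland, L. Tierney and B. Yu. Regeneration in Markov chain samplers. *JASA*, 1995.

[13] L. Aitchison. Tensor Monte Carlo: Particle methods for the GPU era. *NeurIPS*, 2019.

[14] J. Kuntz, F. R. Crucinio and A. M. Johansen. Product-form estimators: Exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 2022.

[15] P. E. Jacob, L. M. Murray and S. Rubenthaler. Path storage in the particle filter. arXiv:1307.3180.

[16] O. Goldreich, A. Sahai and S. Vadhan. Can statistical zero knowledge be made non-interactive? or On the relationship of SZK and NISZK. *CRYPTO*, 1999.

## Appendix A: Proof of Theorem 1

All implied constants are absolute.

### A.1 The posterior

Every move that keeps a particle a carrier has probability times weight equal to $1$. Hence $p(x^z,y)=1$ for every $z$.

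A controller's weights telescope to $P/\theta_T=P/K^2$. Each of the $L2^m$ controller paths therefore has $p(x,y)=\eta2^{-m}K^{-2}$, and their total is at most $L/K^2\le1/K$. Each of the $2^n-1$ dead paths has $p(x,y)=(1-\rho)K^{-11}$.

None of these values depends on $F$, and $2^n\le p(y)\le2^n(1+2/K)$. This proves part 1. The explicit masses also make the posterior easy to sample.

### A.2 The output of the filter

**Election.** Let $\tau$ be the first generation that contains a controller. Up to that generation, each particle at a step $t\le L$ becomes a controller independently with probability $\eta/P$. The probability that none ever does is at most $e^{-\eta L}\le1/L$.

Given $\tau$ and the smallest index of a controller in generation $\tau$, the probability of a second one in that generation is at most $\eta$. The first controller's seed is uniform and independent of these events.

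Condition on $\tau\le L$, on there being exactly one controller in generation $\tau$, and on its seed $\omega$. Put $z=F(\omega)$ and $\theta_t=\theta_t(z)$. It suffices to show that the output is $x^z$ with probability $1-O(T/K)$.

**Classes of particles.** In generation $t\ge\tau$, define the following sets.

- $A_t$ contains the particles with path $x^z_{1:t}$.
- $B_t$ contains the elected controller or its descendants.
- $S_t$ contains the particles with path $(x^z_{1:t-1},*)$ if $t=L+2i-1$ and $z_i=0$. It is empty at other times.
- $D_t$ contains the particles that died at step $t$.

Call generation $t$ *clean* if it has no other particles. Generation $\tau$ is clean.

Write $W_t(\cdot)$ for the total normalized weight of a set, and $\alpha_t$ for the proposal probability of the $t$-th move of $x^z$. Given the first $t$ generations, $a_{t+1}=|A_{t+1}|$ and $b_{t+1}=|B_{t+1}|$ are binomial, with means

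$$\bar a_{t+1}=PW_t(A_t)\,\alpha_{t+1},\qquad \bar b_{t+1}=PW_t(B_t).$$

Define

$$\Phi_t=\prod_{j=\tau+1}^t\frac{a_j}{\bar a_j},\qquad \Psi_t=\prod_{j=\tau+1}^t\frac{b_j}{\bar b_j}.$$

Let $\sigma$ be the first time at which the generation is not clean, or $\Phi_t$ or $\Psi_t$ lies outside $[1/2,3/2]$. Set $\sigma=\infty$ if there is no such time. Before $\sigma$, both $A_t$ and $B_t$ are nonempty. The products are therefore well defined up to $\min(\sigma,T)$, and are martingales when stopped there.

**The weight ratio.** For $\tau\le t<\sigma$, we claim that

$$\frac{W_t(A_t)}{W_t(B_t)}=\theta_t\,\frac{P-1}{P-\eta}\,\frac{\Phi_t}{\Psi_t}\ \in\ [\theta_t/6,\ 3\theta_t].\tag{2}$$

At time $\tau$ there are $P-1$ carriers of weight $P/(P-\eta)$ and one controller of weight $P/\theta_\tau$, so the equality holds. It is preserved at each step, because

$$\frac{W_{t+1}(A_{t+1})}{W_{t+1}(B_{t+1})}=\frac{a_{t+1}/\alpha_{t+1}}{b_{t+1}\,\theta_t/\theta_{t+1}}=\frac{W_t(A_t)}{W_t(B_t)}\cdot\frac{\theta_{t+1}}{\theta_t}\cdot\frac{a_{t+1}/\bar a_{t+1}}{b_{t+1}/\bar b_{t+1}}.$$

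The range follows from $(P-1)/(P-\eta)\in[1/2,1]$ and $\Phi_t/\Psi_t\in[1/3,3]$.

**The other classes.** The unnormalized weight of $D_t$ is at most $PK^{-11}=K^{-8}$, and each controller has weight at least $K^{-4}$. So, for $\tau\le t<\sigma$,

$$W_t(D_t)\le K^{-4}W_t(B_t).\tag{3}$$

Next we show by induction that, for $\tau\le t<\min(\sigma,T)$,

$$W_t(S_t)\le30K^{-2}W_t(B_t)\qquad\text{and}\qquad W_t(B_t)\ge1/5.\tag{4}$$

Suppose $S_t$ is nonempty. Then $t>\tau$, $\theta_{t-1}=1$ and $\theta_t=K^{-2}$, so each particle of $B_t$ has weight $K^2$. The induction hypothesis gives $b_t=\bar b_t\Psi_t/\Psi_{t-1}\ge P/15$. The unnormalized weight of $S_t$ is at most $2P$, which proves the first inequality.

Since the generation is clean and $\theta_t\le1$, the first inequality together with (2) and (3) gives

$$1/W_t(B_t)\le1+3+30K^{-2}+K^{-4}\le5.$$

This proves (4).

**Fluctuations.** Fix $\tau\le t<\min(\sigma,T)$. By the definition of the schedule, either $\theta_t=1$ and $\alpha_{t+1}=K^{-2}$, or $\theta_t=K^{-2}$ and $\alpha_{t+1}\ge1/2$. Equations (2) and (4) give $W_t(A_t)\ge\theta_t/30$, and so

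$$\bar a_{t+1}\ge K/60,\qquad \bar b_{t+1}\ge P/5\ge K.$$

The variance of a binomial variable is at most its mean. Each increment of either stopped martingale thus has conditional variance at most $(3/2)^2\cdot60/K$. Chebyshev's inequality at time $\min(\sigma,T)$ shows that either lies outside $[1/2,3/2]$ with probability $O(T/K)$.

**Cleanliness.** For the same $t$, generation $t+1$ is clean unless it contains one of the following.

- A child of $D_t$. The expected number is at most $PK^{-4}=1/K$.
- A new controller. This needs $t<L$, so $\theta_t=K^{-2}$, and the expected number is at most $3K^{-2}\eta$.
- A child of $A_t$ that writes $0$ when $z_i=1$. Here $\theta_t=K^{-2}$, and the expected number is at most $P\cdot3K^{-2}\rho=3/K$.
- A child of $S_t$ that writes $1$. The expected number is at most $P\cdot30K^{-2}\rho=30/K$.

Summing over $t$ and adding the bound on fluctuations gives $\Pr(\sigma\le T)=O(T/K)$.

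If $\sigma>T$, then generation $T$ is clean and $S_T$ is empty. Equation (2) with $\theta_T=K^2$ gives $W_T(B_T)\le6K^{-2}$. By (3), the final draw lies in $A_T$ with probability $1-O(K^{-2})$. This proves part 2.

### A.3 The symmetrized divergence

Consider conditional SMC given any path $x$. At steps $t<L$, every weight is at least $1$. At those steps every weight is also at most $e^{2\eta/P}$, except that newborn controllers have weight $K^5$. The expected number of controller births is at most $1+L\eta=O(\log L)$. At each of the other $2n+1$ steps, all weights lie in $[K^{-11},K^5]$. Hence

$$\log\widehat{p(y)}\ge-O(n\log K)\ \text{ always},\qquad \mathbb E\log\widehat{p(y)}\le O((n+\log L)\log K).$$

Also $0\le\log p(y)=O(n)$. In Equation (1), use the first bound directly and the second through Jensen's inequality. This gives

$$\max_x\left|\log\frac{q(x)}{\pi(x)}\right|=O((n+\log L)\log K).$$

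If $F$ is a bijection, parts 1 and 2 give $\mathrm{TV}(q,\pi)\le2\varepsilon$. Part 3 now follows from $J=\sum_x(q(x)-\pi(x))\log(q(x)/\pi(x))$. ∎

## Appendix B: Proof of Theorem 2

We first record a consequence of the unbiasedness properties used in [1].

**Lemma 1.** *Let $D^*=\log\frac{q(x')\pi(x)}{q(x)\pi(x')}$, so that $\mathbb ED^*=J$. For every scheme and every set $S$ of paths,*

$$\mathbb E\big[e^{-(\hat D-D^*)}\mid x,x'\big]\le1,\qquad \mathbb E\big[e^{-\hat D}\,\mathbf 1\{x'\in S\}\big]\le\pi(S).$$

*Proof.* The definition of $\xi$ gives $\mathbb E[\xi(v,x)\mid x]=Zq(x)$ and $\mathbb E[1/\xi(v',x')\mid x']\le1/(Zq(x'))$. The two draws are independent, which gives the first inequality. The second follows because $\mathbb E[e^{-D^*}\mathbf 1\{x'\in S\}]=\pi(S)$. ∎

In the problems of Section 3.2, only the weights depend on $F$, and one weight evaluation needs at most one query to $F$. It therefore suffices to consider algorithms that know everything else and query $F$ directly.

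**Two families of functions.** We use the standard collision argument. Let $m=n$ and $j=\lfloor n/2\rfloor$. Let $F_0$ be a uniformly random bijection. Let $F_1=f\circ g\circ f'$, where $f$ and $f'$ are independent uniformly random bijections and $g$ sets the last $j$ bits to zero.

Until two distinct queries receive the same answer, $F_1$ answers new queries with uniformly random distinct strings, exactly as $F_0$ does. Among $Q$ queries, such a collision has probability at most $Q^22^j/(2^n-Q)$. For $Q\le2^{n/5}$, the output distributions of any algorithm under $F_0$ and $F_1$ are therefore within $o(1)$ in total variation.

For any value of $F_1$, let $S=\{x^z:z\text{ is in the image of }F_1\}$. Theorem 1 gives

$$q(S)\ge1-\varepsilon,\qquad\pi(S)\le2^{-j}.\tag{5}$$

**Part 1.** Take $L=\lceil n^{7/6}\rceil$ and $K=L^2$. Then $P=O(n^7)$ and $\varepsilon=O(n^{-7/6}\log n)$. By Theorem 1, every bijection has $J=O(n^{-1/6}\log^2n)$.

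Under $F_1$, Lemma 1 and (5) give

$$\Pr(\hat D\le n/3)\le\varepsilon+e^{n/3}2^{-j}=o(1).$$

This probability is then also $o(1)$ under $F_0$, and so for some fixed bijection. By Lemma 1, the negative part of $\hat D$ has mean at most $\mathbb Ee^{-\hat D}\le1$. For that bijection, $\mathbb E\hat D\ge(1-o(1))\,n/3-1\ge n/4$.

**Part 2.** Take $L=n$ and $K=C_0n$, where the integer $C_0\ge6$ is large enough that $\varepsilon\le1/100$ for large $n$. Under $F_0$ we have $\mathrm{TV}(q,\pi)\le2\varepsilon$. Under $F_1$, Equation (5) gives $\mathrm{TV}(q,\pi)\ge0.9$. An accuracy test distinguishes the two cases, so it needs more than $2^{n/5}=2^{\Omega(P^{1/3})}$ queries.

**Part 3.** We use two results of Goldreich, Sahai and Vadhan [16]. First, the following promise problem is NISZK-complete: given a circuit $F$ with $n$ output bits, where $n$ may be assumed large, decide whether the total variation distance $\Delta$ between $F(\omega)$ and the uniform distribution is below $1/n$ or above $1-1/n$. Second, $\mathrm{NISZK}=\mathrm{BPP}$ if and only if $\mathrm{SZK}=\mathrm{BPP}$.

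Given $F$, build the filtering problem with the parameters of part 2. This takes polynomial time. Theorem 1 and the triangle inequality give $|\mathrm{TV}(q,\pi)-\Delta|\le2\varepsilon\le0.02$, which completes the reduction. ∎

## Appendix C: Proof of Theorem 3

**Validity.** Suppose the filter has a cut at $s<T$, and the common parent has path $x_{1:s}$. Its future then depends on the past only through $x_{1:s}$. Consider a possible next excursion $e$, which ends at $t$ with selected path $x_{1:t}$. The filter produces it with probability

$$r^{(s)}(e;x)\,\beta(e)\prod_{j=s+1}^tk_j(x_j;x_{1:j-1}).\tag{6}$$

Indeed, $r^{(s)}$ contains the filter's probabilities for all unpinned choices, times $P^{-(t-s)}$ for the indices $I_j$. The factor $\beta(e)$ cancels this power of $P$. It also supplies the probability $W_j^{I_j}$ of each pinned parent choice, or of the final draw when $j=T$. The last product supplies the pinned proposals.

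A *chain* in the array $v$ is a sequence of entries that starts at time $0$, ends at time $T$, and in which each entry starts where the previous one ends. Let $r(e)$ denote the conditional excursion probability of an entry. Summing over the chain occupied by the true run gives

$$q(v,x)=\sum_{\text{chains }\mathcal C}k(x)\prod_{e\in\mathcal C}\frac{r(e)\beta(e)}M\prod_{e\notin\mathcal C}r(e)=r(v;x)\,k(x)\sum_{\mathcal C}\prod_{e\in\mathcal C}\frac{\beta(e)}M.$$

The last sum is $H_0$, so $q(v,x)=r(v;x)\,\xi(v,x)$. There are $MT$ excursions, each with at most $PT$ particles, which gives the cost.

**Part 1.** For $s<t$, define

$$\hat h_{s,t}=\frac1M\sum_i\beta(e_{s,i})\,\mathbf 1\{t(e_{s,i})=t\}.$$

Let $h_{s,t}$ be its mean under $r(\cdot\,;x)$, which depends only on $x_{1:t}$. Summing over sequences of cuts $0=t_0<\dots<t_d=T$ gives

$$\xi(v,x)=k(x)\sum\prod_{a=1}^d\hat h_{t_{a-1},t_a},\qquad q(x)=k(x)\sum\prod_{a=1}^dh_{t_{a-1},t_a}.$$

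By (6), each term on the right is the probability that the filter has those cuts and outputs $x$.

Call a sequence of cuts *good for $x$* if each consecutive pair $(s,t)$ has $t-s\le\ell$ and $h_{s,t}\ge\gamma$, where $\gamma=\delta/(4T^2)$. Let $\xi_G$ and $q_G$ be the two sums restricted to good sequences. The factors in any one product come from different rows of the array, so they are independent and $\mathbb E\xi_G=q_G$.

We bound the probability that the filter's cuts are not good for its output. Given the first $t$ generations, time $t<T$ is a cut with probability $\sum_i(W_t^i)^P\ge P^{1-P}$. An excursion longer than $\ell$ thus occurs with probability at most $T\exp(-\ell P^{1-P})\le\delta/4$.

Now fix $(s,t)$, and condition on a cut at $s$ and on its path. By (6), the probability that the next cut is at $t$ and has $h_{s,t}<\gamma$ is

$$\sum_{x_{s+1:t}}h_{s,t}\,\mathbf 1\{h_{s,t}<\gamma\}\prod_{j=s+1}^tk_j(x_j;x_{1:j-1})\le\gamma.$$

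There are at most $T^2$ pairs $(s,t)$. Combining the two bounds gives

$$\sum_x\big(q(x)-q_G(x)\big)\le\delta/2.\tag{7}$$

In a good sequence, each $\hat h_{s,t}$ averages $M$ independent variables with values in $[0,P^\ell]$ and mean at least $\gamma$. Its relative variance is at most $P^\ell/(\gamma M)\le\delta^2/(2T)$. A product of at most $T$ independent such factors has relative variance at most $e^{\delta^2/2}-1\le\delta^2$. The triangle inequality over good sequences then gives $\mathbb E|\xi_G-q_G|\le\delta q_G$. Therefore

$$\mathbb E|\xi-q|\le\delta q_G+2(q-q_G).$$

Summing over $x$ and using (7) proves part 1.

**Part 2.** Let $\mu(v,x)=q(x)r(v;x)$ and $Y=\xi(v,x)/q(x)$. The quantity to be bounded is $\mathbb E_\mu[Y\log Y]$. We have $\mathbb E_\mu[Y\mid x]=1$, so part 1 gives $\mathbb E_\mu(Y-1)_+\le\delta$.

Backward induction gives $H_s\le P^{T-s}$. Hence

$$\log Y\le T\log P+\log\frac1\delta+\log\frac{\delta k(x)}{q(x)}\le T\log P+\log\frac1\delta+\frac{\delta k(x)}{q(x)}.$$

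Using $Y\log Y\le(Y-1)_+(1+\log Y)$ and $(Y-1)_+\le Y$, we obtain

$$\mathbb E_\mu[Y\log Y]\le\delta\Big(1+T\log P+\log\frac1\delta\Big)+\delta\,\mathbb E_\mu\Big[Y\,\frac{k(x)}{q(x)}\Big].$$

The last expectation is $\sum_xk(x)=1$.

**Part 3.** Let $\nu(v,x)=\pi(x)r(v;x)$ and $\nu'(v,x)=q(v,x)$. One AIDE run samples from $\nu\otimes\nu'$, and $e^{-\hat D}$ is the density of $\nu'\otimes\nu$ with respect to that distribution. Hence

$$\mathbb E(1-e^{-\hat D})_+=\mathrm{TV}(\nu\otimes\nu',\,\nu'\otimes\nu).$$

Marginalizing to $x'$ shows that this is at least $\mathrm{TV}(q,\pi)$. It is at most $2\,\mathrm{TV}(\nu,\nu')$, and part 1 gives

$$\mathrm{TV}(\nu,\nu')\le\mathrm{TV}(\nu,\mu)+\mathrm{TV}(\mu,\nu')\le\mathrm{TV}(\pi,q)+\delta.\qquad∎$$

## Appendix D: Proof of Theorem 4

Let $\varphi$ be a Boolean formula in $n$ variables. By adding variables that are required to be zero, we may assume that $n$ is large and that at most a $2^{-n/2}$ fraction of assignments satisfy $\varphi$. Put $C=48$ and $T=4n$.

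**The model.** At step $1$, a particle is *main* with probability $1/2$. Otherwise it is a *candidate* and writes a uniform assignment. At steps $2,\dots,n$, a main particle stays main with probability $1/C$, and otherwise becomes a *decoy*. All other moves write blanks. The weights are as follows.

| Type | $t\le n$ | $n<t\le2n$ | $t>2n$ |
|---|---|---|---|
| main | $1$ | $C$ | $C$ |
| satisfying candidate | $1$ | $C$ | $1$ |
| other candidate, or decoy | $C$ | $1$ | $1$ |

Every candidate path has total weight $C^n$, so $\pi$ is explicit and does not depend on $\varphi$. The unique all-main path $x^\circ$ has $p(x^\circ,y)=C^{2n+1}/2$, and all other paths together have mass at most $C^n$. Thus $\pi(x^\circ)\ge1-C^{-n}$. Both $p(y)$ and $\widehat{p(y)}$ lie in $[1,C^T]$, so (1) gives

$$|\log(q(x)/\pi(x))|\le T\log C\quad\text{for all }x.\tag{8}$$

Let $q_0$ and $J_0$ denote the output distribution and divergence for an unsatisfiable formula. They depend only on $n$. Let $q_1$ and $J_1$ denote them for a satisfiable $\varphi$.

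**Unsatisfiable formulas.** Let $V_t$ equal $0$, $1$ or $C$ according as generation $t$ has zero, one or two main particles. Let $t<n$. With one main particle, each child is main with probability at most $C^{-2}$. With two, each child is main with probability $C^{-1}$. In all cases $\mathbb E[V_{t+1}\mid V_t]\le3C^{-2}V_t$. Hence

$$q_0(x^\circ)\le\mathbb EV_n\le C\,(3C^{-2})^{n-1}.$$

**Satisfiable formulas.** With probability at least $2^{-n-2}$, particle 1 of the first generation is main and particle 2 is a satisfying candidate. This configuration is reproduced at each of the steps $2,\dots,n$ with probability $1/(4C)$. Both particles of generation $n+1$ then choose the main parent with probability $1/4$, after which the output must be $x^\circ$. Hence

$$q_1(x^\circ)\ge2^{-n-4}(4C)^{-(n-1)}.$$

**The gap.** Since $C=48$, these bounds give $q_1(x^\circ)/q_0(x^\circ)\ge2^{n-6}/48$. By (8), paths other than $x^\circ$ contribute $O(TC^{-n})$ to the sum below, so

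$$D_{\rm KL}(\pi\|q_0)-D_{\rm KL}(\pi\|q_1)=\sum_x\pi(x)\log\frac{q_1(x)}{q_0(x)}\ge n\log2-O(1).$$

The two filters can be coupled to agree unless the first generation contains a satisfying candidate. Thus $\mathrm{TV}(q_0,q_1)\le2^{-n/2}$. The function $a\mapsto a\log a$ has Lipschitz constant at most $1+T\log C$ on the range allowed by (8). It follows that

$$|D_{\rm KL}(q_0\|\pi)-D_{\rm KL}(q_1\|\pi)|\le2^{1-n/2}(1+T\log C)=o(1).$$

Altogether, $J_0-J_1\ge n\log2-O(1)>T/6$ for large $n$.

**The reduction.** Estimate $J$ to within $T/30$, both for an unsatisfiable formula in $n$ variables and for $\varphi$. The estimates differ by at most $T/15$ if $\varphi$ is unsatisfiable, and by more than $T/10$ otherwise. This decides satisfiability and proves the first claim.

Finally, suppose a polynomial-time scheme has bias at most $T/1000$. By Lemma 1, the negative part of $\hat D-D^*$ has mean at most $1$, so $\mathbb E|\hat D-D^*|\le T/1000+2$. By (8), $|D^*|\le2T\log C$. The average $\bar D$ of $T$ independent AIDE runs therefore satisfies

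$$\mathbb E|\bar D-J|\le T/1000+2+2\sqrt T\log C\le T/500$$

for large $T$. By Markov's inequality, $\bar D$ is within $T/30$ of $J$ with probability at least $0.94$. The first claim then implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
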